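# THE LARGEST GUARANTEED CONVERGENCE INTERVAL OF THREE DECOMPOSITION METHODS UNDER CONDITIONS ON THE FIRST DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-, two- and three-step methods obtained by iterating $x\mapsto x-F(x)/(F'(x)+F(x)H(x))$ near a simple zero $x^*$ of a real function. For every prescribed continuous $H$, we find the largest interval around $x^*$ on which convergence is guaranteed by given center and two-point moduli of continuity and an upper bound for $F'$. We also find the exact radius when only a bound for $|H|$ is known. For $H\equiv-\alpha$ and Lipschitz conditions, the interval is the whole set of guaranteed starting points, and its length increases strictly with $|\alpha|$. Under the center-Lipschitz condition alone, with constant $L_0$, an explicit $\alpha$ depending on $L_0$, $F(x_0)$ and $F'(x^*)$ gives convergence of orders at least 2, 4 and 8 from every starting point $x_0$ in the uniqueness ball of radius $2/L_0$.

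2010 Mathematics Subject Classification: 65H05; 37E05

Keywords: local convergence; decomposition technique; optimal radius; two-cycle; nonlinear equation.

## 1 Introduction

Let $D\subseteq\mathbb R$ be an interval, let $F:D\to\mathbb R$ be differentiable, and let $x^*\in D$ be a solution of

$$F(x)=0 \tag{1.1}$$

with $F'(x^*)\ne0$. Given a continuously differentiable function $G$ without zeros, put $H=G'/G$ and

$$N(x)=x-\frac{F(x)}{F'(x)+F(x)H(x)}.$$

The decomposition technique [10] leads to the one-step method

$$x_{n+1}=N(x_n), \tag{1.2}$$

the two-step method

$$y_n=N(x_n),\qquad x_{n+1}=N(y_n), \tag{1.3}$$

and the three-step method

$$y_n=N(x_n),\qquad z_n=N(y_n),\qquad x_{n+1}=N(z_n). \tag{1.4}$$

The usual choice is $G(x)=e^{-\alpha x}$, that is, $H\equiv-\alpha$. For $\alpha=0$, (1.2) is Newton's method.

Argyros and George [2, Theorem 2.1] obtained a convergence ball for (1.4) from a center-Lipschitz constant $L_0$, a Lipschitz constant $L$, a bound $M$ for $F'(x^*)^{-1}F'$, and a bound $|H(x)|\le\varphi(|x-x^*|)$. Their radius decreases with each additional substep and tends to zero as $|\alpha|\to\infty$, although the solution is unique within distance $2/L_0$. Their error bounds are of order two for all three methods.

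More is known for Newton's method. The radius $2/(3L)$ of Rheinboldt [8] and of Traub and Woźniakowski [12] is optimal when only $L$ is given, and Argyros [1] obtained $2/(2L_0+L)$ from two constants. Wang [13] and Ferreira [6] found optimal convergence and uniqueness balls under average and majorant conditions. These theorems can be applied to the product $FG$, but the resulting radii need not be optimal for given constants of $F$. For a single function, convergence on an interval is studied in [7, 11]. The effect of the sign and size of $\alpha$ is discussed in [3], where the basin of a linear equation is computed.

As a motivating example, consider

$$F(x)=x+\int_0^x s\sin(1/s)\,ds,\qquad x^*=0. \tag{1.5}$$

Here $|F'(x)-1|\le|x|$, but $F'$ is not Lipschitz near $0$, so the theorem of [2] does not apply. We shall see that (1.4), with an explicit $\alpha$, converges with order at least eight from every point of $(-2,2)$.

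Our results are the following. The precise hypotheses are (A1)–(A3) below.

1. For every prescribed continuous $H$, Theorem 2.3 gives the largest interval around $x^*$ on which the hypotheses guarantee convergence. It is the same for the three methods.
2. When only $\varphi$ is known, as in [2], Theorem 2.4 gives the exact radius and the exact worst error of one substep.
3. Under the center-Lipschitz condition alone, Theorem 2.6 gives convergence from every point of the uniqueness ball, with $\alpha$ chosen from $L_0$, $F(x_0)$ and $F'(x^*)$. The radius $2/L_0$ is optimal. When $L=L_0$, it is three times the optimal radius of Newton's method.
4. For $H\equiv-\alpha$ and Lipschitz conditions, Theorem 2.7 determines all guaranteed starting points. They form an interval whose length increases strictly with $|\alpha|$, so Newton's method has the shortest one in the family. For $\alpha\neq0$ this interval is not centered at $x^*$.

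Several ideas come from earlier work. That two-cycles are the obstruction to convergence on an interval goes back to Coppel [4]; see also Kahan [7]. Enveloping maps are used in [5], and extremal interpolants for worst-case analysis on the line in [9]. Using the parameter to keep the denominator away from zero is a familiar device [14]. The uniqueness ball itself is known [13].

Section 2 contains the convergence analysis, and Section 3 gives numerical examples.

## 2 Local convergence analysis

Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega_0(0)=0$ and $\sup\omega_0>1$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and subadditive, with $\omega(0)=0$ and

$$\omega_0(t)-\omega_0(s)\le\omega(t-s)\qquad(0\le s\le t).$$

Let $M\in[1,\infty]$. We use the following conditions for $x,y\in D$:

**(A1)** $|F'(x^*)^{-1}(F'(x)-F'(x^*))|\le\omega_0(|x-x^*|)$;

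**(A2)** $|F'(x^*)^{-1}(F'(x)-F'(y))|\le\omega(|x-y|)$ whenever $(x-x^*)(y-x^*)\ge0$;

**(A3)** $F'(x^*)^{-1}F'(x)\le M$.

We also allow $\omega\equiv\infty$, which means that (A2) is dropped. Statements about sharpness will require $\omega$ to be finite. The *Lipschitz case* is $\omega_0(t)=L_0t$, $\omega(t)=Lt$ with $0<L_0\le L<\infty$. This is the setting of [2], since $L_0$ may always be replaced by $\min\{L_0,L\}$.

Let $\mathcal F$ be the class of differentiable functions on $\mathbb R$ that satisfy $F(x^*)=0$, $F'(x^*)=1$ and (A1)–(A3). We take $H$ to be continuous on $\mathbb R$; if it is given on a compact interval, extend it by constants. We write $U(x^*,\rho)=(x^*-\rho,x^*+\rho)$. To say that a method *converges* means that it is well defined and that its limit is $x^*$.

We next define some functions and parameters. For $0\le s\le t$ put

$$f_t(s)=\min\{1+\omega_0(s),\ M,\ 1-\omega_0(t)+\omega(t-s)\},$$

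$$P(t)=\int_0^tf_t(s)\,ds,\qquad P_0(t)=\int_0^t(1-\omega_0(s))\,ds,\qquad \Delta(t)=P(t)-t(1-\omega_0(t)).$$

Since $1-\omega_0(s)\le f_t(s)\le1+\omega_0(s)$, we have $P\ge P_0$ and $0\le\Delta(t)\le2t\omega_0(t)$. Let $\tau=\omega_0^{-1}(1)$, and let $R>\tau$ be the positive zero of the strictly concave function $P_0$. Define

$$u(t)=\begin{cases}(1-\omega_0(t))/P(t),&0<t\le\tau,\\[2pt] (1-\omega_0(t))/P_0(t),&\tau\le t<R.\end{cases} \tag{2.1}$$

In the Lipschitz case $\tau=1/L_0$ and $R=2/L_0$. The graph of $f_t$ is then a tent cut off at height $M$. With $\theta_0=(L-L_0)/(L+L_0)$, this gives

$$P(t)=t+\Big(\theta_0-\frac12\Big)L_0t^2-\frac{L+L_0}{2LL_0}\big(\max\{0,\ \theta_0L_0t-M+1\}\big)^2. \tag{2.2}$$

In particular, $u(t)=1/t-1/(R-t)$ on $(0,R)$ when $L=L_0$.

For $t>0$ write

$$H_\pm(t)=\pm H(x^*\pm t),\qquad w_\pm(t)=\pm\frac{F'(x^*\pm t)}{F(x^*\pm t)},\qquad V_\pm(t)=u(t)+H_\pm(t).$$

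Then

$$N(x^*\pm t)=x^*\pm\Big(t-\frac1{w_\pm(t)+H_\pm(t)}\Big). \tag{2.3}$$

In all proofs we normalize $x^*=0$ and $F'(0)=1$. The reflection $F(x)\mapsto-F(-x)$, $H(x)\mapsto-H(-x)$ preserves (A1)–(A3) and exchanges the two sides of $0$.

**LEMMA 2.1.**

(a) *The function $u$ is continuous and strictly decreasing on $(0,R)$, and $tu(t)$ is strictly decreasing on $(0,\tau]$. Moreover, $tu(t)\to1$ as $t\to0$ and $u(t)\to-\infty$ as $t\to R$.*

(b) *If $F$ satisfies (A1)–(A3), $0<t<R$ and $x^*\pm t\in D$, then*

$$\pm\frac{F(x^*\pm t)}{F'(x^*)}\ge P_0(t)>0,\qquad w_\pm(t)\ge u(t),\qquad |tw_\pm(t)-1|\le\frac{\Delta(t)}{P_0(t)}. \tag{2.4}$$

*If $t<\tau$, then also*

$$|t-1/w_\pm(t)|\le1/u(t)-t. \tag{2.5}$$

(c) *Let $\omega$ be finite and $t,t'\in(0,R)$. Any values $w_+(t)\in[u(t),1/t]$ and $w_-(t')\in[u(t'),1/t']$ are attained simultaneously by some $F\in\mathcal F$.*

**Proof.** (a) Continuity and the limits follow from (2.1) and $P_0(t)\le P(t)\le t(1+\omega_0(t))$. For $t<\tau$,

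$$\frac1{tu(t)}=\int_0^1\min\Big\{\frac{1+\omega_0(\theta t)}{1-\omega_0(t)},\ \frac M{1-\omega_0(t)},\ 1+\frac{\omega((1-\theta)t)}{1-\omega_0(t)}\Big\}d\theta.$$

For $\theta<1$, each finite entry of the minimum is strictly increasing in $t$. On $[\tau,R)$, the function $\omega_0-1\ge0$ increases strictly and $P_0>0$ decreases. This proves the monotonicity claims.

(b) By reflection it suffices to treat the plus sign. Since $F'$ is bounded on $[0,t]$, we have $F(t)=\int_0^tF'\ge P_0(t)$. For $0\le s\le t$, (A1) and (A3) give

$$F'(s)-F'(t)\le\min\{\omega_0(s),M-1\}+\omega_0(t),$$

$$F'(t)-F'(s)\le\min\{\omega_0(t),M-1\}+\omega_0(s).$$

The second bound is at most the first, because $\min\{y,M-1\}-y$ is nonincreasing in $y$. Together with (A2), this yields $|F'(s)-F'(t)|\le f_t(s)-1+\omega_0(t)$. Integrating, we get

$$|F(t)-tF'(t)|\le\Delta(t).$$

Division by $F(t)$ gives the last inequality in (2.4).

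If $t<\tau$, division by $F'(t)\ge1-\omega_0(t)>0$ gives (2.5), and hence $w_+(t)\ge u(t)$. If $t\ge\tau$, then $1-\omega_0(t)\le0$, so

$$w_+(t)\ge\frac{1-\omega_0(t)}{F(t)}\ge\frac{1-\omega_0(t)}{P_0(t)}=u(t).$$

(c) For $s\ge0$ define

$$h(s)=\begin{cases}f_t(\min\{s,t\}),&t\le\tau,\\ 1-\omega_0(\min\{s,t\}),&t>\tau.\end{cases}$$

Then $|h(s)-1|\le\omega_0(s)$, $h\le M$ and $h(t)=1-\omega_0(t)$. Each of the three functions defining $f_t$ has modulus of continuity $\omega$ (omit $M$ if it is infinite), so $h$ has this modulus too.

For $\lambda\in[0,1]$, the function $F(x)=(1-\lambda)x+\lambda\int_0^xh$ therefore satisfies (A1)–(A3) on $[0,\infty)$. As $\lambda$ goes from $0$ to $1$, $w_+(t)$ goes continuously from $1/t$ to $u(t)$. The conditions do not couple the two half-lines, so $F$ can be chosen independently on $(-\infty,0]$. □

The endpoints of the convergence interval come from the system

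$$u(a)+H(x^*+a)=u(b)-H(x^*-b)=\frac1{a+b},\qquad a,b\in(0,R). \tag{2.6}$$

To solve it, let $\rho_\pm\in(0,R)$ be the first zero of $V_\pm$, which exists by Lemma 2.1(a). Put $\Phi_\pm(t)=1/V_\pm(t)-t$ on $(0,\rho_\pm)$, and define

$$E_\pm(t)=\sup\big(\{0\}\cup\{\Phi_\pm(s):0<s\le t\}\big)\quad(0\le t<\rho_\pm),\qquad E_\pm(t)=\infty\quad(t\ge\rho_\pm).$$

By (2.3) and (2.4), $E_\pm(t)$ bounds the overshoot past $x^*$ from points within distance $t$ on the corresponding side. Set $S=E_-\circ E_+$ and $T=E_+\circ E_-$.

**LEMMA 2.2.** *System (2.6) has a least solution $(a,b)$, in the sense that every solution $(a',b')$ satisfies $a'\ge a$ and $b'\ge b$. For this solution, $a<\rho_+$, $b<\rho_-$ and $E_+(a)=b$. Moreover,*

$$E_+(t)<b\quad\text{and}\quad S(t)<t\qquad(0<t<a). \tag{2.7}$$

**Proof.** The functions $E_\pm$ are continuous nondecreasing maps of $[0,\infty]$ into itself. Since $tV_\pm(t)\to1$, we have $E_\pm(t)=o(t)$ as $t\to0$. Thus $S(t)<t$ and $T(t)<t$ for small $t>0$, while $S(\rho_+)=T(\rho_-)=\infty$. Hence $S$ and $T$ have smallest positive fixed points $a<\rho_+$ and $b<\rho_-$. Also $S(t)<t$ on $(0,a)$ and $T(t)<t$ on $(0,b)$.

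The number $E_+(a)$ is positive, finite and fixed by $T$, so $b\le E_+(a)$. Likewise $a\le E_-(b)$, and so $E_+(a)\le T(b)=b$. Therefore $E_+(a)=b$, and symmetrically $E_-(b)=a$.

If $0<t<a$ and $E_+(t)\ge b$, then $S(t)\ge a>t$, which is impossible. This proves (2.7). It also shows that the supremum $E_+(a)=b$ is attained only at $a$, so $\Phi_+(a)=b$. Symmetrically, $\Phi_-(b)=a$. These two equalities are (2.6).

Finally, any solution $(a',b')$ satisfies $E_+(a')\ge b'$ and $E_-(b')\ge a'$. Then $S(a')\ge a'$ and $T(b')\ge b'$, so $a'\ge a$ and $b'\ge b$. □

From now on, $(a,b)$ denotes this least solution and $I=(x^*-b,\,x^*+a)$. On $I$ define the continuous function $q$ by $q(x^*)=0$ and

$$q(x^*\pm t)=\frac{\Delta(t)/P_0(t)+t|H_\pm(t)|}{tV_\pm(t)}.$$

**THEOREM 2.3.** *Let $H$ be continuous, let $F$ satisfy (A1)–(A3), and suppose that $I\subseteq D$.*

(a) *For every $x_0\in I$, each of the methods (1.2)–(1.4) converges, and all its substeps stay in a compact subinterval of $I$. The point $x^*$ is the only solution of (1.1) in $D\cap U(x^*,R)$.*

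(b) *For $x\in I$ we have $|N(x)-x^*|\le q(x)|x-x^*|$. Suppose that $\omega_0(t)=L_0t$. Then the supremum $C$ of $q(x)/|x-x^*|$, taken over $x\ne x^*$ in that subinterval, is finite, and the $k$-step method satisfies*

$$|x_{n+1}-x^*|\le C^{2^k-1}|x_n-x^*|^{2^k},\qquad k=1,2,3. \tag{2.8}$$

(c) *If $\omega$ is finite, there is $F\in\mathcal F$ for which $N$ exchanges the endpoints of $I$. Hence, for each of the three methods, $I$ is the largest interval containing $x^*$ on which convergence holds for all $F\in\mathcal F$. The exact convergence radius is $\min\{a,b\}$.*

**Proof.** (a) Uniqueness follows from (2.4). At the nonzero points of $I$ we have $w_\pm+H_\pm\ge V_\pm>0$. So $N$ is defined on $I$, and (2.3) gives

$$-E_+(t)\le N(t)<t\quad(0<t<a),\qquad -t<N(-t)\le E_-(t)\quad(0<t<b). \tag{2.9}$$

For $0<t<a$ put $I_t=[-E_+(t),t]$. By (2.7) and (2.9), $I_t\subset I$ and $N(I_t)\subseteq I_t$. Since $E_+(t)\to b$ as $t\to a$, the point $x_0$ lies in some $I_t$. Thus the orbit $\xi_j=N^j(x_0)$ is defined and stays in $I_t$.

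All three methods generate subsequences of this orbit, so it suffices to show that $\xi_j\to0$. We may assume that no $\xi_j$ is zero.

Suppose first that the sign of $\xi_j$ is eventually constant. By (2.9), $|\xi_j|$ eventually decreases to a limit. By (2.4), $w_\pm+H_\pm$ is bounded above on compact subsets of $I\setminus\{0\}$. If the limit were positive, the step lengths $1/(w_\pm+H_\pm)$ would be bounded away from zero, which is impossible.

Suppose next that the sign changes infinitely often. Let $t_1,t_2,\dots$ be the first terms of the successive runs of positive terms. After reaching $t_i$, the orbit stays in $I_{t_i}$, so (2.9) gives $t_{i+1}\le S(t_i)<t_i$. The limit $t_\infty<a$ satisfies $t_\infty\le S(t_\infty)$, and (2.7) forces $t_\infty=0$. The intervals $I_{t_i}$ therefore shrink to $\{0\}$, and $\xi_j\to0$.

(b) By (2.3) and (2.4),

$$|N(\pm t)|=\frac{|tw_\pm(t)-1+tH_\pm(t)|}{w_\pm(t)+H_\pm(t)}\le q(\pm t)\,t.$$

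If $\omega_0(t)=L_0t$, then $\Delta(t)/P_0(t)\le4L_0t/(2-L_0t)$, so $C<\infty$. Applying $|N(x)|\le Cx^2$ a total of $k$ times gives (2.8).

(c) By Lemma 2.1(c), choose $F\in\mathcal F$ with $w_+(a)=u(a)$ and $w_-(b)=u(b)$. Then (2.3) and (2.6) give $N(a)=-b$ and $N(-b)=a$. None of the methods converges to $0$ from either point. Every interval that contains $0$ and is not contained in $I$ contains one of these points. □

Suppose now that, as in [2], we know only that

$$|H(x)|\le\varphi(|x-x^*|), \tag{2.10}$$

where $\varphi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. By Lemma 2.1(a), the function $t(u(t)-\varphi(t))$ decreases strictly on $(0,\tau]$ from $1$ to a nonpositive value. So there is a unique $r\in(0,\tau)$ with

$$r\,(u(r)-\varphi(r))=\tfrac12. \tag{2.11}$$

Put $\eta(0)=0$ and $\eta(t)=1/(u(t)-\varphi(t))-t$ for $0<t\le r$. Then $\eta(t)/t$ increases strictly from $0$ to $1$.

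**THEOREM 2.4.** *Suppose that (A1)–(A3) and (2.10) hold and that $U(x^*,r)\subseteq D$. Then methods (1.2)–(1.4) converge from every $x_0\in U(x^*,r)$, and*

$$|N^j(x_0)-x^*|\le\eta^{\circ j}(|x_0-x^*|),\qquad j=1,2,\dots, \tag{2.12}$$

*where $\eta^{\circ j}$ is the $j$-fold composition. In particular, method (1.4) satisfies $|x_{n+1}-x^*|\le\eta^{\circ3}(|x_n-x^*|)$.*

*If $\omega$ is finite, then $r$ is the exact radius of each method under these hypotheses, and (2.12) is attained for $j=1$. In the Lipschitz case with $L=L_0$, it is attained for every $j$.*

**Proof.** Let $0<t<r$ and $d=F(t)/F'(t)$, and write $u,\varphi,H$ for the values at $t$. By Lemma 2.1(b), $0<d\le1/u$ and $|t-d|\le1/u-t$. Since $\varphi<u$,

$$|N(t)|=\Big|\frac{t-d+Hdt}{1+Hd}\Big|\le\frac{1/u-t+\varphi t/u}{1-\varphi/u}=\eta(t).$$

The same bound holds at $-t$ by reflection. Since $\eta(t)/t$ is increasing and less than $1$ on $(0,r)$, this gives (2.12) and convergence.

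For sharpness, fix $t\in(0,r]$. Choose $F\in\mathcal F$ with $w_\pm(t)=u(t)$, and take

$$H(\pm s)=\mp\varphi(s)\min\{1,s/\delta\}\qquad(s\ge0),$$

where $0<\delta\le t$. This $H$ is continuous, satisfies (2.10), and equals $G'/G$ for $G=\exp\int H$. By (2.3), $N(\pm t)=\mp\eta(t)$. For $t=r$ this is a two-cycle.

If $L=L_0$, then $f_t(s)=1-Ls$ does not depend on $t$, so one function $F$ is extremal at every $t\le r$. Taking $\delta\le\eta^{\circ j}(t)$ gives equality in (2.12). □

**REMARK 2.5.**

1. In the Lipschitz case, the estimate for the first substep in [2, (2.23)] is $|N(x)-x^*|\le g_1(t)t$, where $t=|x-x^*|$ and

$$g_1(t)=\frac t{2(1-L_0t)}\Big[L+\frac{2M^2\varphi(t)}{1-(L_0+M\varphi(t))t}\Big].$$

(The definition of $g_1$ printed there has $1$ in place of $L$.) The radius in [2] is at most the first root $r_1$ of $g_1=1$. We have

$$\eta=\frac{\Delta}{1-L_0t}+\frac{\varphi P^2}{(1-L_0t)(1-L_0t-\varphi P)},\qquad \Delta\le\frac{Lt^2}2,\qquad P<Mt.$$

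For $\varphi>0$ it follows that $\eta(t)<g_1(t)t$ on $(0,r_1]$ and that $r>r_1$. Also $\eta^{\circ3}(t)=O(t^8)$, whereas the three-step bound in [2] is at least $(1+M)^2g_1(t)t$.

2. In the Lipschitz case, (A2) implies the Lipschitz condition for all pairs $x,y$. All counterexamples in this paper then satisfy $F'\ge-1$, and so $|F'|\le M$. Thus the sharpness statements also hold for the class of functions considered in [2].

For $H\equiv-\alpha$, system (2.6) becomes

$$u(a)-\alpha=u(b)+\alpha=\frac1{a+b}. \tag{2.13}$$

Denote its least solution by $(a(\alpha),b(\alpha))$. Clearly $a(-\alpha)=b(\alpha)$. The next theorem closes the gap between the convergence ball and the uniqueness ball.

**THEOREM 2.6.** *We have $a(\alpha)\to0$ and $b(\alpha)\to R$ as $\alpha\to+\infty$. Moreover, suppose only that $F$ satisfies (A1). For $x_0\in D$ with $0<|x_0-x^*|<R$ and $\beta>0$, use $H\equiv-\alpha$ with*

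$$\alpha=-\beta\,\operatorname{sgn}\big(F(x_0)/F'(x^*)\big).$$

(a) *Let $U(x^*,R)\subseteq D$ and $\rho<R$. There is $\beta_0$, depending only on $\omega_0$ and $\rho$, such that methods (1.2)–(1.4) converge whenever $|x_0-x^*|\le\rho$ and $\beta\ge\beta_0$.*

(b) *Let $\omega_0(t)=L_0t$, so that $R=2/L_0$, and let*

$$\beta\ge\frac32L_0+4\Big|\frac{F'(x^*)}{F(x_0)}\Big|. \tag{2.14}$$

*Then methods (1.2)–(1.4) converge monotonically. With $C=\beta+3L_0/(2-L_0|x_0-x^*|)$, every substep satisfies*

$$|N(x)-x^*|\le\frac{C|x-x^*|^2}{1+C|x-x^*|}. \tag{2.15}$$

*In particular, (2.8) holds with this $C$.*

(c) *No choice of $H$ guarantees convergence from a point at distance $R$ from $x^*$.*

**Proof.** By (2.13), $u(a)>\alpha$, so $a\to0$ as $\alpha\to+\infty$. Suppose that $b\le\rho<R$ along a sequence $\alpha\to+\infty$. Then $1/(a+b)\ge u(\rho)+\alpha\to\infty$, so $b\to0$. Eventually $au(a)>1/2$ and $bu(b)>1/2$, and (2.13) gives

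$$2=(a+b)(u(a)+u(b))>\frac{a+b}2\Big(\frac1a+\frac1b\Big)\ge2.$$

This contradiction shows that $b\to R$.

(a) Take $\omega\equiv\infty$ and $M=\infty$, and choose $\beta_0$ so that $b(\beta)>\rho$ for $\beta\ge\beta_0$. By (2.4), $F(x_0)$ has the sign of $x_0$. Thus $\alpha=\beta$ if $x_0<0$, and $\alpha=-\beta$ if $x_0>0$. In both cases $x_0\in I$, and Theorem 2.3 applies.

(b) By scaling and reflection, assume that $L_0=1$ and $x_0\in(0,2)$. Then $H\equiv\beta$. On $(0,x_0]$ we have

$$|F'(t)-1|\le t,\qquad t-t^2/2\le F(t)\le t+t^2/2.$$

Put $W(t)=F'(t)/F(t)+\beta$. We claim that $W(t)\ge1/t$ on $(0,x_0]$.

For $t\le1$,

$$W(t)\ge\frac{1-t}{t+t^2/2}+\beta=\frac1t-\frac3{2+t}+\beta\ge\frac1t.$$

For $1<t\le x_0$, the bound $F(t)\ge t(2-t)/2$ gives

$$F(x_0)\le F(t)+\int_t^2(1+s)\,ds=F(t)+\frac{(2-t)(4+t)}2\le\frac{4+2t}t\,F(t).$$

Therefore

$$\frac{F'(t)}{F(t)}\ge-\frac{(t-1)(4+2t)}{tF(x_0)}\ge-\frac4{F(x_0)},$$

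and (2.14) gives $W(t)\ge3/2>1/t$. This proves the claim.

On the other hand,

$$tW(t)\le\frac{1+t}{1-t/2}+\beta t=1+\Big(\frac3{2-t}+\beta\Big)t\le1+Ct.$$

Since $N(t)=t\big(1-1/(tW(t))\big)$, we obtain $0\le N(t)\le Ct^2/(1+Ct)$. This is (2.15), and it implies monotone convergence to $0$.

(c) The function $F_0$ with $F_0(0)=0$ and $F_0'(x)=1-\omega_0(\min\{|x|,R\})$ belongs to $\mathcal F$. It has simple zeros at $\pm R$, and these are fixed by $N$ for every $H$. □

To use (2.14), it is enough to know $L_0$, the sign of $F'(x^*)$ and an upper bound for $|F'(x^*)|$. Our last theorem describes all guaranteed starting points for a fixed $\alpha$.

**THEOREM 2.7.** *Consider the Lipschitz case with $H\equiv-\alpha$, where $\alpha\in\mathbb R$.*

(a) *System (2.13) has exactly one solution in $(0,2/L_0)^2$.*

(b) *The length $a(\alpha)+b(\alpha)$ is an even function of $\alpha$. It increases strictly with $|\alpha|$ and tends to $2/L_0$.*

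(c) *For each of the methods (1.2)–(1.4), the set of all $x_0\in\mathbb R$ from which it converges for every $F\in\mathcal F$ is exactly $(x^*-b(\alpha),\,x^*+a(\alpha))$.*

**Proof.** By scaling and reflection, assume that $L_0=1$ and $\alpha\ge0$. Thus $\tau=1$ and $R=2$.

*Step 1: estimates for $u'$.* For $0<t\le1$ put

$$m(t)=\frac{P(t)}t=1+\int_0^1\min\{t\sigma(\theta),M-1\}\,d\theta,\qquad \sigma(\theta)=\min\{\theta,\ L(1-\theta)-1\}.$$

The function $m$ is concave. By (2.2), it is $C^1$, and it is $C^2$ except at one point at most. Its derivative is the integral of $\sigma$ over the set $\{t\sigma<M-1\}$.

Put $\chi=(m-1)/t$. Since $|\sigma(\theta)|\le\theta$,

$$|\chi|\le\tfrac12,\qquad m'\ge-\tfrac12,\qquad \chi-m'=\int_{\{t\sigma\ge M-1\}}\frac{M-1}t\,d\theta\le\tfrac12.$$

Hence $P'=m+tm'\ge1-t$. From $u=(1-t)/P$ we get

$$-u'=\frac1P+\frac{(1-t)P'}{P^2}\ge\frac u{1-t}+u^2\qquad(0<t<1). \tag{2.16}$$

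Next, $m/(1+t/2)\ge(1-t/2)/(1+t/2)\ge1-t$, so

$$m-\frac{m^2}{1+t/2}=\frac{mt(\frac12-\chi)}{1+t/2}\ge t(1-t)\big(\tfrac12-\chi\big)\ge-t(1-t)m'.$$

Using the left derivative at $t=1$, we conclude that

$$-u'=\frac{m+t(1-t)m'}{t^2m^2}\ge\frac1{t^2(1+t/2)}\qquad(0<t\le1). \tag{2.17}$$

At the points of $(0,1)$ where $m''$ exists,

$$u''=\frac{2P'}{t^3m^2}+\frac{1-t}t\cdot\frac{2(m')^2-mm''}{m^3}>0.$$

Thus $-u'$ is strictly decreasing on $(0,1]$.

On $[1,2)$ we have $u=1/t-1/(2-t)$. Using the right derivative at $t=1$, this gives

$$-u'=u^2+|u|+2/t\qquad(1\le t<2). \tag{2.18}$$

*Step 2: two inequalities at a solution.* Let $(a,b)$ be any solution of (2.13), and put $c=1/(a+b)$. Then $a\le b$, and $a<1$ because $u(a)>0$. Put $A=-u'(a)$ and $B=-u'(b)$, where either one-sided derivative may be used if $b=1$. We claim that

$$\frac1A+\frac1B<(a+b)^2,\qquad\text{and}\qquad A>B\ \text{ if }\alpha>0. \tag{2.19}$$

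Suppose first that $b\le1$, with the left derivative if $b=1$. If $\alpha>0$, then $a<b$, so $A>B$ by Step 1. Since $u(b)\ge0$, we have $u(a)\le2c$, and hence

$$\frac{1-a}{1+a/2}\le au(a)\le\frac{2a}{a+b}.$$

If $a\le b/3$, the left side is at least $4/7$ and the right side is at most $1/2$. Therefore $b<3a$. Now $a^3\le ab$ and $b^3<3ab$, so (2.17) gives

$$\frac1A+\frac1B\le a^2+b^2+\frac{a^3+b^3}2<(a+b)^2.$$

Suppose next that $b\ge1$, with the right derivative if $b=1$. Put $v=-u(b)\ge0$, so that $u(a)=v+2c$. Since $b\ge1$, we have $(a+b)(1-a)\le b$. By (2.16) and (2.18),

$$A\ge(v+2c)^2+v+\frac{2c}{1-a}>v^2+v+\frac2b=B.$$

It follows that $1/A+1/B<2/B\le b<(a+b)^2$. This proves (2.19).

*Step 3: proof of (a) and (b).* Let $\psi:\mathbb R\to(0,2)$ be the inverse of $u$. Solutions of (2.13) correspond to zeros $c>0$ of

$$J(c,\alpha)=\psi(c+\alpha)+\psi(c-\alpha)-1/c,$$

through $a=\psi(c+\alpha)$ and $b=\psi(c-\alpha)$. At a zero, the one-sided derivatives of $J$ in $c$ equal $(a+b)^2-1/A-1/B$, which is positive by (2.19). So the continuous function $J(\cdot,\alpha)$ crosses zero upward at each of its zeros, and it has at most one zero. By Lemma 2.2 it has exactly one, say $c(\alpha)$. This proves (a).

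Moreover, $J(c,\alpha)$ has the sign of $c-c(\alpha)$. Together with the continuity of $J$, this shows that $c(\alpha)$ is continuous.

For $\alpha>0$, the right derivative of $J$ in $\alpha$ at $(c(\alpha),\alpha)$ is $1/B-1/A>0$. Hence $c(\alpha+\varepsilon)<c(\alpha)$ for all small $\varepsilon>0$. On any interval $[\alpha_1,\alpha_2]\subset(0,\infty)$, the minimum of $c$ is therefore attained only at $\alpha_2$. By continuity, $c$ is strictly decreasing on $[0,\infty)$. Since $a+b=1/c$, this proves the monotonicity in (b). The limit follows from Theorem 2.6.

*Step 4: proof of (c).* Convergence on $(-b,a)$ follows from Theorem 2.3. For each other $x_0$ we construct $F\in\mathcal F$ for which all three methods fail.

If $|x_0|\ge2$, the function $F_0$ from the proof of Theorem 2.6(c) satisfies $F_0(x_0)/x_0\le0$. A convex combination of $F_0$ and the identity vanishes at $x_0$. For this function, $N(x_0)$ is undefined or equal to $x_0$.

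If $\psi(\alpha)\le x_0<2$, then $u(x_0)\le\alpha$. When $\alpha\le1/x_0$, Lemma 2.1(c) gives $F$ with $w_+(x_0)=\alpha$, and $N(x_0)$ is undefined. When $\alpha>1/x_0$, take $F(x)=x$. Then $N(x)=x+x/(\alpha x-1)>x$ for all $x\ge x_0$.

It remains to treat $x_0\in[a,\psi(\alpha))$ and $x_0\in(-2,-b]$. For $0<c\le c(\alpha)$ put

$$t=\psi(c+\alpha),\qquad y=1/c-t.$$

As $c$ varies, $t$ takes every value in $[a,\psi(\alpha))$, and $y$ takes every value in $[b,\infty)$. So we can choose $c$ with $x_0=t$ or $x_0=-y$. Since $J(c,\alpha)\le0$, we have $y\ge\psi(c-\alpha)>0$.

Choose $F$ on $[0,\infty)$ with $w_+(t)=u(t)$. By (2.3), $N(t)=-y$. If $y\ge2$, choose $F$ on $(-\infty,0]$ with $F(-y)=0$, as above. If $y<2$, then $u(y)\le c-\alpha<1/y$. By Lemma 2.1(c) we can choose $F$ on $(-\infty,0]$ with $w_-(y)=c-\alpha$, and then $N(-y)=t$. In either case, no method converges to $0$ from $t$ or from $-y$. □

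## 3 Numerical Examples

In all examples $x^*=0$. The computed values are rounded to four decimals.

**EXAMPLE 3.1.** Let $F(x)=\sin x$ on $\mathbb R$, so that $L_0=L=M=1$ and $u(t)=1/t-1/(2-t)$. Take $G(x)=e^{-\alpha x}$ and $\varphi\equiv|\alpha|$. The table lists the upper bound $r_1$ for the radius of [2], the radius $r$ from (2.11), and the solution of (2.13).

| $\alpha$ | $r_1$ | $r$ | $a$ | $b$ | $a+b$ |
|---|---|---|---|---|---|
| 0 | 0.6667 | 0.6667 | 0.6667 | 0.6667 | 1.3333 |
| 0.5 | 0.3772 | 0.4384 | 0.5324 | 0.9025 | 1.4349 |
| 1 | 0.2713 | 0.3139 | 0.4433 | 1.1865 | 1.6298 |
| 2 | 0.1751 | 0.1958 | 0.3188 | 1.5268 | 1.8456 |
| 10 | 0.0460 | 0.0476 | 0.0907 | 1.9002 | 1.9909 |

With $\alpha$ chosen as in Theorem 2.6(b), the methods converge from every point of $(-2,2)$.

Now take $G(x)=e^{x^2}$ or $G(x)=e^{-x^2}$. Both weights have $\varphi(t)=2t$, so (2.10) does not distinguish them. By symmetry, the least solution of (2.6) has $a=b$. It is the smallest positive root of $2-3a\pm4a^2(2-a)=0$, with the plus sign for $e^{x^2}$. The exact radii for this class of functions are $1.7338$ and $0.3696$, respectively.

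**EXAMPLE 3.2.** Let $F(x)=e^x-1$ on $D=[-1,1]$, with $L_0=e-1$, $L=M=e$ and $\alpha=1/2$. The radius reported in [2] for method (1.4) is $0.0007$. Theorem 2.4 gives $r=0.2603$, and Theorem 2.3 gives $I=(-0.4055,\,0.2964)$. Since $2/L_0>1$, the choice of $\alpha$ in Theorem 2.6(b) gives convergence from every point of $D$.

**EXAMPLE 3.3.** For the function (1.5), take $\omega_0(t)=t$, $\omega\equiv\infty$ and $M=\infty$. Then $u(t)=1/t-3/(2+t)$ on $(0,1]$. For $\alpha=1/2$, Theorem 2.4 gives $r=(\sqrt{57}-7)/2=0.2749$. With

$$\alpha=-\frac32\operatorname{sgn}F(x_0)-\frac4{F(x_0)},$$

Theorem 2.6(b) shows that method (1.4) converges monotonically, with order at least eight, whenever $0<|x_0|<2$.
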